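# A short proof of strong convergence of relaxed iterations to the minimum-norm common fixed point of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Zong gave four relaxed iterations for the minimum-norm common fixed point of finitely many nonexpansive self-mappings of a closed convex subset of a real Hilbert space. We prove their four convergence theorems, under their hypotheses or weaker ones, from a projection inequality and a penalty inequality, each proved in a few lines. For three of the schemes, adding these inequalities shows that the squared error minus any fixed $\varepsilon>0$ eventually satisfies a linear contraction estimate. No bound on the orbit, asymptotic regularity or subsequence lemma is needed. For the fourth scheme, which applies one mapping per step with relaxation factors tending to one, we add a telescoping sum. This also covers parameters that the published statement allows but its proof does not treat.

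*Keywords:* Minimum-norm fixed point, nonexpansive mapping, Halpern iteration, quadratic penalty.

*2020 MSC:* 47H09, 47J26, 90C25.

## 1. Introduction

When a problem is modeled by fixed point equations with many solutions, it is natural to select the solution of least norm. Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a closed convex subset $C$ of a real Hilbert space, with $F:=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. The set $F$ is closed and convex, so there is exactly one $x^*\in F$ with
$$\|x^*\|=\min\{\|x\|:x\in F\}.$$

For a single mapping $T$, Cui and Liu [8] and Yao and Xu [23] adapted the methods of Browder [4] and Halpern [10] to this problem. Their explicit scheme is
$$x_{n+1}=P_C((1-t_n)Tx_n).$$
Liu and Cui [11] gave cyclic and simultaneous versions, in the line of Wittmann [20] and Bauschke [3]. Tang and Zong [19] then added a relaxation factor. Their principal result, [19, Theorem 3.1], states that
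$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C((1-t_n)T_N\cdots T_1x_n)$$
converges strongly to $x^*$ if $F=\operatorname{Fix}(T_N\cdots T_1)$ and the parameters $\alpha_n,t_n\in(0,1)$ satisfy
$$t_n\to0,\qquad \sum_n t_n=\infty,\qquad 0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1.\tag{1.1}$$

We know of two established routes to such theorems. The first is followed in [19] and goes back to Chidume and Chidume [6] and Suzuki [17]. It shows that the residuals of the iterates tend to zero, using a lemma of Suzuki [16]. The second is the shortest known to us. It keeps the negative term that relaxation contributes to the squared error, and selects a subsequence of iterates on which this term tends to zero. The selection is usually made with the lemma of Maingé [12] or its reformulation by Saejung and Yotkaew [14]. Recent instances are [7] and, with a different subsequence lemma in finite dimensions, [2]. In Hilbert space, both routes also bound the orbit, test its weak cluster points against the variational inequality for $x^*$, and apply a scalar convergence lemma such as Xu's [21].

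We keep the same negative term, but cancel it at every sufficiently late step against the inequality
$$\|x^*\|^2-\|y\|^2\le\varepsilon+K_\varepsilon\|y-Uy\|^2\qquad(y\in C),$$
where $U=T_N\cdots T_1$. The result is
$$\|x_{n+1}-x^*\|^2-\varepsilon\le(1-\alpha_nt_n)\big(\|x_n-x^*\|^2-\varepsilon\big),$$
and iterating this estimate ends the proof. The bound on the orbit, the selection of iterates, the variational inequality for $x^*$ and the sequence lemmas all drop out. Weak compactness is used once, in the short proof of the first inequality. No lemma of [19] is invoked.

Section 2 proves the two inequalities we need. Section 3 treats the cyclic and simultaneous schemes, Section 4 recovers the application to split feasibility, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. The metric projection $P_C$ is $1$-Lipschitz and satisfies $\langle P_Cv-v,P_Cv-q\rangle\le0$ for $v\in H$ and $q\in C$. We also use the identity
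$$\|(1-\alpha)v+\alpha w\|^2=(1-\alpha)\|v\|^2+\alpha\|w\|^2-\alpha(1-\alpha)\|v-w\|^2.\tag{2.1}$$

The first lemma is a form of the familiar three-point inequality.

**Lemma 2.1.** *Let $t\in(0,1)$, $u\in H$ and $y=P_C((1-t)u)$. For every $q\in C$,*
$$\|y-q\|^2\le(1-t)\big(\|u-q\|^2-\|u-y\|^2\big)+t\big(\|q\|^2-\|y\|^2\big).$$

*Proof.* The projection inequality reads $t\langle y,y-q\rangle+(1-t)\langle y-u,y-q\rangle\le0$. Apply $2\langle v,w\rangle=\|v\|^2+\|w\|^2-\|v-w\|^2$ to both terms. □

The second lemma expresses the convergence of the classical quadratic penalty method for our problem. Its proof includes Opial's argument for demiclosedness [13]. A related $\varepsilon$–$\delta$ statement on bounded sets appears in Ferreira, Leuştean and Pinto [9, Section 2].

**Lemma 2.2.** *Let $S_1,\dots,S_m:C\to C$ be nonexpansive, with a common fixed point $x^*$ of least norm. For every $\varepsilon>0$ there is $K>0$ such that*
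$$\|x^*\|^2-\|y\|^2\le\varepsilon+K\max_j\|y-S_jy\|^2\qquad\text{for all }y\in C.$$

*Proof.* Otherwise there are $y_k\in C$, $k\ge1$, with
$$\|y_k\|^2+k\max_j\|y_k-S_jy_k\|^2<\|x^*\|^2-\varepsilon.$$
Then $y_k-S_jy_k\to0$ for each $j$, and a subsequence converges weakly to some $w\in C$ with $\|w\|<\|x^*\|$. Since $\|y_k-S_jw\|\le\|y_k-S_jy_k\|+\|y_k-w\|$, along this subsequence we have
$$\|w-S_jw\|^2=\lim_k\big(\|y_k-S_jw\|^2-\|y_k-w\|^2\big)\le0.$$
So $w$ is a common fixed point of smaller norm than $x^*$, a contradiction. □

## 3. Main results

In this section $T_1,\dots,T_N:C\to C$ are nonexpansive, $F=\bigcap_i\operatorname{Fix}(T_i)$ is nonempty, and $x^*$ is its element of least norm. We take $x_0\in C$ and $\alpha_n,t_n\in(0,1)$, and write
$$a_n:=\|x_n-x^*\|^2.$$

### 3.1. Relaxed cyclic iterative algorithms

Let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. The two cyclic schemes are
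$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C((1-t_n)T_N\cdots T_1x_n)\tag{3.1}$$
and
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C((1-t_n)T_{[n+1]}x_n).\tag{3.2}$$

We begin with the principal theorem. Its conditions (i) and (ii) follow from (1.1).

**Theorem 3.1.** *Suppose that $F=\operatorname{Fix}(T_N\cdots T_1)$ and*

(i) $t_n/(1-\alpha_n)\to0$;

(ii) $\sum_n\alpha_nt_n=\infty$.

*Then the sequence (3.1) converges strongly to $x^*$.*

*Proof.* Put $U=T_N\cdots T_1$ and $y_n=P_C((1-t_n)Ux_n)$. By (2.1), Lemma 2.1 with $q=x^*$, and $\|Ux_n-x^*\|^2\le a_n$,
$$\begin{aligned}
a_{n+1}&=(1-\alpha_n)a_n+\alpha_n\|y_n-x^*\|^2-\alpha_n(1-\alpha_n)\|y_n-x_n\|^2\\
&\le(1-\alpha_nt_n)a_n+\alpha_nt_n\big(\|x^*\|^2-\|y_n\|^2\big)\\
&\qquad-\alpha_n\big[(1-t_n)\|y_n-Ux_n\|^2+(1-\alpha_n)\|y_n-x_n\|^2\big].
\end{aligned}\tag{3.3}$$
Fix $\varepsilon>0$. Since $\|y_n-Uy_n\|\le\|y_n-Ux_n\|+\|y_n-x_n\|$, Lemma 2.2 for the single mapping $U$ gives
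$$\|x^*\|^2-\|y_n\|^2\le\varepsilon+2K\big(\|y_n-Ux_n\|^2+\|y_n-x_n\|^2\big).$$
By (i), $2Kt_n\le\min\{1-t_n,1-\alpha_n\}$ for all large $n$. For these $n$, substitution in (3.3) yields
$$a_{n+1}-\varepsilon\le(1-\alpha_nt_n)(a_n-\varepsilon).\tag{3.4}$$
By (ii), $\prod_n(1-\alpha_nt_n)=0$, so $\limsup_n a_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $a_n\to0$. □

For (3.2), the hypotheses of [19] let $\alpha_n$ tend to $1$ arbitrarily fast, so the negative terms in (3.3) may be too small to help. We use the same two lemmas to produce a telescoping term instead. The comparison with a fixed point of Browder's contraction follows Shioji and Takahashi [15] and Xu [21]. The observation on cyclic shifts in Step 2 is Suzuki's [18].

**Theorem 3.2.** *Suppose that $F=\operatorname{Fix}(T_N\cdots T_1)$ and*

(i) $\alpha_n\to1$;

(ii) $t_n\to0$ *and* $\sum_nt_n=\infty$;

(iii) $\sum_n|t_{n+N}-t_n|<\infty$ *or* $t_n/t_{n+N}\to1$.

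*Then the sequence (3.2) converges strongly to $x^*$.*

*Proof.* Put $y_n=P_C((1-t_n)T_{[n+1]}x_n)$ and $U_n=T_{[n+N]}\cdots T_{[n+1]}$, so that $U_{n+N}=U_n$.

*Step 1.* Inequality (3.3) holds with $T_{[n+1]}$ in place of $U$. It gives $a_{n+1}\le\max\{a_n,\|x^*\|^2\}$, so $\{x_n\}$ is bounded, and hence so are $\{T_{[n+1]}x_n\}$ and $\{y_n\}$. By (i) and (ii), $x_{n+1}-y_n\to0$ and $\|y_n-T_{[n+1]}x_n\|\le t_n\|T_{[n+1]}x_n\|\to0$. Therefore
$$\|x_{n+N}-U_nx_n\|\le\sum_{k=n}^{n+N-1}\|x_{k+1}-T_{[k+1]}x_k\|\to0,\tag{3.5}$$
and (3.3) implies
$$a_{n+1}\le(1-t_n)a_n+t_n\big(\|x^*\|^2-\|x_{n+1}\|^2\big)+o(t_n).\tag{3.6}$$

*Step 2.* We have $\operatorname{Fix}(U_n)=F$. Indeed, $U_n=VW$ with $V=T_k\cdots T_1$ and $W=T_N\cdots T_{k+1}$ for some $0\le k<N$, an empty product being the identity. If $VWx=x$, then $Wx\in\operatorname{Fix}(WV)=F$, so $x=V(Wx)=Wx\in F$.

Fix $\varepsilon>0$. Choose $K$ so that Lemma 2.2 holds for each of $U_0,\dots,U_{N-1}$ separately, and put $s=1/(K+1)$. Let $z_n$ be the fixed point of the contraction $z\mapsto P_C((1-s)U_nz)$ of $C$. Then $z_{n+N}=z_n$. Apply Lemma 2.1 with $t=s$, $u=U_nz_n$ and $q=U_nx_n$, and then Lemma 2.2. Since $1-s=sK$,
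$$\begin{aligned}
\|z_n-U_nx_n\|^2&\le\|z_n-x_n\|^2+s\big(\|U_nx_n\|^2-\|z_n\|^2-K\|z_n-U_nz_n\|^2\big)\\
&\le\|z_n-x_n\|^2+s\big(\|U_nx_n\|^2-\|x^*\|^2+\varepsilon\big).
\end{aligned}$$
By (3.5), replacing $U_nx_n$ with $x_{n+N}$ changes each side by $o(1)$. Thus the bounded sequence $b_n:=s^{-1}\|x_{n+1-N}-z_{n+1-N}\|^2$, $n\ge N-1$, satisfies
$$\|x^*\|^2-\|x_{n+1}\|^2\le\varepsilon+b_n-b_{n+N}+o(1).\tag{3.7}$$

*Step 3.* Put $c_n=a_n+\sum_{k=n}^{n+N-1}t_kb_k$. Then $c_n-a_n\to0$, so (3.6) and (3.7) give
$$c_{n+1}\le(1-t_n)c_n+\varepsilon t_n+(t_{n+N}-t_n)b_{n+N}+o(t_n).$$
By (iii), the third term on the right is absolutely summable or is $o(t_n)$. Hence, for some summable sequence $e_n\ge0$ and all large $n$,
$$c_{n+1}-2\varepsilon\le(1-t_n)(c_n-2\varepsilon)+e_n.$$
Iterating from a large index $m$ and using (ii), we obtain
$$\limsup_na_n=\limsup_nc_n\le2\varepsilon+\sum_{k\ge m}e_k.$$
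Let $m\to\infty$ and then $\varepsilon\to0$. □

**Remark 3.3.** Theorem 3.2 of [19] also assumes that $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+N}\to1$. The second alternative is automatic when $\alpha_n\to1$, so that theorem is equivalent to ours. Step 3 of its proof, however, applies Xu's lemma with an error of order $|\alpha_{n+N}-\alpha_n|$, which would have to be summable or $o(t_n)$. Neither holds for the admissible parameters
$$t_n=\frac1{n+2},\qquad\alpha_n=1-\frac{2+(-1)^{\lfloor n/N\rfloor}}{4\sqrt{n+1}},$$
for which $|\alpha_{n+N}-\alpha_n|\sim1/(2\sqrt n)$. Our proof never estimates $x_{n+N}-x_n$, and it establishes the statement in full.

### 3.2. Relaxed simultaneous iterative algorithms

Let $\lambda_i^{(n)}>0$ and $\sum_{i=1}^N\lambda_i^{(n)}=1$. The two simultaneous schemes are
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\Big((1-t_n)\sum_{i=1}^N\lambda_i^{(n)}T_ix_n\Big)\tag{3.8}$$
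and
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\sum_{i=1}^N\lambda_i^{(n)}P_C((1-t_n)T_ix_n).\tag{3.9}$$
A weighted version of the proof of Theorem 3.1 covers both.

**Theorem 3.4.** *Suppose that conditions* (i) *and* (ii) *of Theorem 3.1 hold and that $\liminf_n\lambda_i^{(n)}>0$ for each $i$. Then each of the sequences (3.8) and (3.9) converges strongly to $x^*$.*

*Proof.* Let $\mu=\inf_{i,n}\lambda_i^{(n)}>0$. We drop the index $n$ from $x_n,\alpha_n,t_n,\lambda_i^{(n)}$. For (3.9), put $y_i=P_C((1-t)T_ix)$. For (3.8), let every $y_i$ equal $P_C((1-t)\sum_j\lambda_jT_jx)$. In both cases $x_{n+1}=\sum_i\lambda_i((1-\alpha)x+\alpha y_i)$, and
$$\sum_i\lambda_i\|y_i-x^*\|^2\le\sum_i\lambda_i\Big[(1-t)\big(a_n-\|y_i-T_ix\|^2\big)+t\big(\|x^*\|^2-\|y_i\|^2\big)\Big].$$
For (3.9), this follows by averaging Lemma 2.1 over $i$. For (3.8), it follows from one application of that lemma, because $u\mapsto\|u-x^*\|^2-\|u-y_1\|^2$ is affine. Convexity of the squared norm and (2.1) now give
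$$\begin{aligned}
a_{n+1}&\le(1-\alpha t)a_n+\alpha t\sum_i\lambda_i\big(\|x^*\|^2-\|y_i\|^2\big)\\
&\qquad-\alpha\sum_i\lambda_i\big[(1-t)\|y_i-T_ix\|^2+(1-\alpha)\|y_i-x\|^2\big].
\end{aligned}$$
Let $d$ be the largest of the $2N$ numbers $\|y_i-T_ix\|$ and $\|y_i-x\|$. The last sum is at least $\mu\min\{1-t,1-\alpha\}d^2$. For all $i,j$,
$$\|y_i-T_jy_i\|\le\|y_i-x\|+\|x-y_j\|+\|y_j-T_jx\|+\|x-y_i\|\le4d.$$
Given $\varepsilon>0$, Lemma 2.2 for $T_1,\dots,T_N$ therefore yields $\|x^*\|^2-\|y_i\|^2\le\varepsilon+16Kd^2$, with $K$ independent of $n$. For large $n$ we have $16Kt\le\mu\min\{1-t,1-\alpha\}$. Then (3.4) holds, and $a_n\to0$ as before. □

**Remark 3.5.** Theorem 3.4 contains Theorems 3.4 and 3.5 of [19], without their assumption $\sum_i|\lambda_i^{(n+1)}-\lambda_i^{(n)}|\to0$. We claim no priority for the weaker parameter conditions. See Aoyama and Iemoto [1] for related parallel methods for quasinonexpansive mappings.

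## 4. Applications

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be nonempty closed convex sets. The multiple-set split feasibility problem of Censor et al. [5] asks for a point of
$$\Omega=\bigcap_iC_i\cap\bigcap_jA^{-1}(Q_j).$$
Following Xu [22] and [19], choose $\beta_j>0$, put $L=\|A\|^2\sum_j\beta_j$, take $\gamma>0$ with $\gamma L<2$, and define
$$G=\sum_j\beta_jA^*(I-P_{Q_j})A,\qquad T_i=P_{C_i}(I-\gamma G).$$
The following statement recovers the applications in [19]. We include the standard verification of the hypotheses.

**Theorem 4.1.** *Suppose that $\Omega\ne\emptyset$, and take $C=H_1$ and $T_i$ as above. Under the parameter conditions of the corresponding theorem in Section 3, each of the schemes (3.1), (3.2), (3.8) and (3.9) converges strongly to the element of least norm in $\Omega$.*

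*Proof.* For $x,y\in H_1$, put $R=\sum_j\beta_j\|(I-P_{Q_j})Ax-(I-P_{Q_j})Ay\|^2$. Firm nonexpansiveness of $I-P_{Q_j}$ gives $\langle Gx-Gy,x-y\rangle\ge R$, and the Cauchy–Schwarz inequality gives $\|Gx-Gy\|^2\le LR$. Hence $V=I-\gamma G$ satisfies
$$\|Vx-Vy\|^2\le\|x-y\|^2-\gamma(2-\gamma L)R,$$
so each $T_i$ is nonexpansive. Fix $p\in\Omega$. Then $Vp=p$, and the projection inequality gives
$$\|T_ix-p\|^2\le\|x-p\|^2-\gamma(2-\gamma L)\sum_j\beta_j\|(I-P_{Q_j})Ax\|^2-\|T_ix-Vx\|^2.$$
Thus $T_i$ strictly decreases the distance from $x$ to $p$ unless $Ax\in\bigcap_jQ_j$ and $T_ix=x\in C_i$. If $x=T_N\cdots T_1x$, none of the $N$ steps can decrease this distance, so $x\in\Omega$. Therefore
$$\Omega\subset F\subset\operatorname{Fix}(T_N\cdots T_1)\subset\Omega,$$
and the theorems of Section 3 apply. □

## 5. Conclusions

In all four schemes of Tang and Zong, the error estimate has one term to control, the norm deficit $\|x^*\|^2-\|y\|^2$ of a projected point $y$. The penalty inequality bounds it by $\varepsilon$ plus a multiple of a squared residual. Under the hypotheses of Theorems 3.1 and 3.4, the negative terms from projection and relaxation absorb that residual at every late step. Under those of Theorem 3.2, the same inequality bounds the deficit asymptotically by $\varepsilon$ plus a telescoping difference. Neither argument requires a prior proof of asymptotic regularity.

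## References

[1] K. Aoyama, S. Iemoto, *Parallel methods for quasinonexpansive mappings in a Hilbert space*, arXiv:2409.03242 (2024).

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[3] H. H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl., **202** (1996), 150–159.

[4] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24** (1967), 82–90.

[5] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems, **21** (2005), 2071–2084.

[6] C. E. Chidume, C. O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl., **318** (2006), 288–295.

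[7] V. Colao, K. R. Foglia, *On the convergence of HalpernSGD*, arXiv:2601.18906 (2026).

[8] Y.-L. Cui, X. Liu, *Notes on Browder's and Halpern's methods for nonexpansive mappings*, Fixed Point Theory, **10** (2009), 89–98.

[9] F. Ferreira, L. Leuştean, P. Pinto, *On the removal of weak compactness arguments in proof mining*, arXiv:1810.01508 (2018).

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[11] X. Liu, Y. L. Cui, *The common minimal-norm fixed point of a finite family of nonexpansive mappings*, Nonlinear Anal., **73** (2010), 76–83.

[12] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

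[14] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

[15] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125** (1997), 3641–3645.

[16] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305** (2005), 227–239.

[17] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[18] T. Suzuki, *Some notes on Bauschke's condition*, Nonlinear Anal., **67** (2007), 2224–2231.

[19] Y. Tang, C. Zong, *Iterative algorithms for finding minimum-norm fixed point of a finite family of nonexpansive mappings and applications*, J. Nonlinear Sci. Appl., **9** (2016), 5980–5994.

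[20] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. (Basel), **58** (1992), 486–491.

[21] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[22] H.-K. Xu, *A variable Krasnosel'skiĭ–Mann algorithm and the multiple-set split feasibility problem*, Inverse Problems, **22** (2006), 2021–2034.

[23] Y. Yao, H.-K. Xu, *Iterative methods for finding minimum-norm fixed points of nonexpansive mappings with applications*, Optimization, **60** (2011), 645–658.
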